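# Constant-factor approximation of submodular criticality for clusters of dimension above one

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A health agency that can monitor only $k$ census block groups wants the connected region where a fall in vaccination would do the most harm. Cadena, Marathe and Vullikanti treat this as monotone submodular maximization over connected sets, and obtain an $\Omega(1/k^{1/3})$-approximation on grid-like maps. Work of Belgi and Nutov now gives $\Omega(1/\log k)$ in polynomial time. We show that the logarithm is lost only against clusters that resemble curves at many scales.

For any graph and any monotone submodular $f$ given by a value oracle, our deterministic polynomial-time algorithm finds a connected set of at most $k$ vertices with value $\Omega(f(S)/\kappa(S))$ for every feasible $S$. The factor $\kappa(S)$ is always $O(\log k)$. It is constant if, for some fixed $\alpha>1$, the set $S$ is covered by $O(k/(s\log^\alpha s))$ balls of radius $s$ for every $s$ from 2 to its diameter. The threshold $\alpha=1$ is sharp unless NP has quasi-polynomial Las Vegas algorithms. On rectangular grids with $n$ vertices, $O(n\log k)$ oracle calls give a constant ratio against clusters covered by $O(k/s^{1+\varepsilon})$ balls, for fixed $\varepsilon>0$. The worst-case ratio over all shapes remains logarithmic.

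## KEYWORDS

Criticality, connected submodular maximization, covering numbers

## 1 INTRODUCTION

Measles can spread in a well-vaccinated population when the unvaccinated live close together. Cadena, Marathe and Vullikanti [3] measure this risk by the *criticality* of a region, the expected number of extra infections if its vaccination rate falls. Their MaxCrit problem asks for the most critical connected set of at most $k$ block groups. Using submodularity and the geometry of the map, they obtain an $\Omega(1/k^{1/3})$-approximation in time exponential in $k$ [3, Theorem 3].

The best polynomial-time ratio we know of is $\Omega(1/\log k)$, which follows from Belgi and Nutov [2] and holds in every graph. Known hardness results [12] leave little room in the worst case. We therefore ask which clusters force a logarithmic loss. A path of $k$ vertices can need about $k/s$ balls of radius $s$ to cover it. We show that needing slightly fewer is enough for a constant ratio. We make four contributions.

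**1. A guarantee that depends on shape.** We define the *thinness* $\kappa(S)$ of a cluster from its covering numbers. For monotone submodular objectives given by an oracle, we achieve ratio $\Omega(1/\kappa(S))$ against all feasible clusters at once, in any graph and in polynomial time (Theorem 2). This matches [2] in the worst case and improves on it in the other cases of Table 1.

**Table 1: Ratios given by Theorem 2 for submodular objectives.** Covers use balls of radius $s$, for all $s$ from 2 to the diameter of the cluster. The bound from [2] is $\Omega(1/\log k)$ in every row.

| Comparison cluster | Ratio |
|---|---|
| Any cluster | $\Omega(1/\log k)$ |
| Covered by $O(k/s^{1+\varepsilon})$ balls ("dimension $1+\varepsilon$"), $0<\varepsilon\le1$ | $\Omega(\varepsilon)$ |
| Covered by $O(k/(s\log^\alpha s))$ balls, fixed $\alpha>1$ | $\Omega(1)$ |
| Covered by $O(k/(s\log^\alpha s))$ balls, fixed $0<\alpha<1$ | $\Omega(1/\log^{1-\alpha}k)$ |
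| Any cluster in an $n$-vertex grid of bounded aspect ratio | $\Omega(1/\log\min\{k,2n/k\})$ |

**2. A sharp threshold.** The exponent $1-\alpha$ cannot be improved, even on trees, unless NP has quasi-polynomial Las Vegas algorithms (Theorem 1).

**3. A near-linear algorithm for grids.** On rectangular grids, $O(n\log k)$ oracle calls suffice for a constant ratio against clusters of any fixed dimension above one. The same algorithm has ratio $\Omega(1/\log^2k)$ against all clusters (Theorem 3).

**4. A weaker assumption on the objective.** Criticality need not be exactly submodular. Our guarantees lose only a factor $\delta$ when diminishing returns hold up to a factor $\delta$. We bound $\delta$ for outbreaks with a bounded number of generations (Section 3.3).

## 2 PRELIMINARIES

Let $H$ be the adjacency graph of a set $\mathcal R$ of $n$ block groups. We assume that $H$ is connected and $2\le k\le n$. We write $d$ for hop distance in $H$, and $B(v,s)=\{y:d(v,y)\le s\}$. Logarithms are binary. A *cluster* is a nonempty set that induces a connected subgraph, and it is *feasible* if it has at most $k$ vertices. Its diameter $D$ is measured with $d$.

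The objective $f$ is monotone, has $f(\emptyset)=0$, and is given by an exact value oracle. For $0<\delta\le1$, we call $f$ *$\delta$-submodular* if
$$f(A\cup\{v\})-f(A)\ \ge\ \delta\,\bigl(f(A'\cup\{v\})-f(A')\bigr)\qquad\text{for all }A\subseteq A'\text{ and all }v.$$
This is the diminishing-returns ratio of [13], and $\delta=1$ is submodularity. Adding the elements of a set $X$ one at a time gives
$$f(A'\cup X)-f(A')\le\delta^{-1}\bigl(f(A\cup X)-f(A)\bigr).\tag{1}$$

### 2.1 Thinness and Problem Formulation

**Problem 1.** *Given $H$, $f$, $k$ and a root $o\in\mathcal R$, find a feasible cluster that contains $o$ and maximizes $f$.*

Trying all roots solves the unrooted problem.

For a cluster $S$ and an integer $s\ge0$, the *length of $S$ at scale $s$* is
$$\ell_S(s)=(2s+1)\cdot(\text{least number of balls of radius }s\text{ that cover }S).$$
Put $r_0=0$ and $r_j=4^{2^j}$ for $j\ge1$. For each $j$ with $r_j\le D$, let $\phi_j=2^j\ell_S(r_j)/k$. The **thinness** of $S$ is
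$$\kappa(S)=1+\min\Bigl\{\sum_j\phi_j\,w_j\log(2w_j)\ :\ w_j\ge1,\ \sum_j1/w_j\le1\Bigr\}.\tag{2}$$
Our algorithms are not told $\kappa(S)$ or $\delta$.

## 3 KEY PROPERTIES OF CLUSTERS AND CRITICALITY

### 3.1 Bounds on thinness

**Lemma 3.1.** *For $0\le s\le D$, we have $D+1\le\ell_S(s)\le4|S|$. The centers of a minimum cover can be ordered so that consecutive distances sum to at most $2\ell_S(s)$.*

*Proof.* Let a minimum cover have $M$ balls, and join two centers if their distance is at most $2s+1$. This graph is connected, because $S$ is connected and every ball meets $S$. Hence $D\le2s+(M-1)(2s+1)=\ell_S(s)-1$. A depth-first order of a spanning tree gives the required ordering.

For the upper bound, cut an Euler tour of a spanning tree of $S$, which has $2|S|-1$ entries, into segments of at most $2s+1$ entries. Each lies in a ball of radius $s$, so $\ell_S(s)\le2|S|-1+2s\le4|S|$. □

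**Lemma 3.2.** *Let $S$ be feasible, and let $C$ and $\alpha$ be constants.*

*(a) Always $\kappa(S)=O(\log k)$.*

*(b) Let $\rho\ge1$ and $0<\varepsilon\le1$. If $\ell_S(s)\le Ck(\rho/s)^\varepsilon$ for $\rho\le s\le D$, then $\kappa(S)=O(\log\rho+1/\varepsilon)$.*

*(c) If $\ell_S(s)\le Ck/\log^\alpha s$ for $2\le s\le D$, then $\kappa(S)=O(1)$ when $\alpha>1$, and $\kappa(S)=O(\log^{1-\alpha}k)$ when $0\le\alpha<1$.*

*(d) If $|B(v,s)|\ge s^2/C$ for all $v$ and all $s$ up to the diameter of $H$, then $\kappa(S)=O(\log(2n/k))$. This includes rectangular grids of bounded aspect ratio.*

*Proof.* For any integer $i$, the weights $w_j=4(1+|j-i|)^2$ are allowed in (2). Therefore
$$\kappa(S)=O\Bigl(1+\sum_j(1+|j-i|)^3\phi_j\Bigr).$$

(a) Lemma 3.1 gives $\phi_j\le4\cdot2^j$. Take $i$ to be the last index, for which $2^i=O(\log k)$.

(b) Take the least $i\ge0$ with $2^i\ge\log\rho+1/\varepsilon$. The terms with $j\le i$ sum to $O(2^i)$. For $j>i$ we have $\varepsilon\log(r_j/\rho)\ge\varepsilon2^j\ge2^{j-i}$, so $\phi_j\le C2^j2^{-2^{j-i}}$. These terms also sum to $O(2^i)$.

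(c) Here $\phi_j=O(2^{(1-\alpha)j})$. Take $i=0$ if $\alpha>1$, and the last index if $\alpha<1$.

(d) For $1\le s\le D$, a maximal family of disjoint balls of radius $\lfloor s/2\rfloor$ has $O(n/s^2)$ members. The concentric balls of radius $s$ cover $H$, so $\ell_S(s)=O(n/s)$. Apply (b) with $\rho=n/k$ and $\varepsilon=1$. □

A cluster of constant thinness can be far from compact. Start with one grid cell, and repeatedly arrange five copies of the current shape as a plus sign. At size $k$, the result has diameter about $k^{0.68}$ and fills a polynomially small fraction of its bounding square. Yet $\ell_S(s)=O(k/s^{0.46})$, so $\kappa(S)=O(1)$.

### 3.2 Complexity

In Group Steiner Tree, we seek a cheapest rooted tree that meets each of $g$ given vertex sets. Halperin and Krauthgamer [12] exclude a polynomial-time $O(\log^{2-\varepsilon}g)$-approximation for every fixed $\varepsilon>0$, unless NP has quasi-polynomial Las Vegas algorithms. Their instances are trees with $n_0$ vertices, where $\log n_0=\Theta(\log g)$. A padding argument transfers this bound.

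**Theorem 1.** *Fix $0\le\alpha<1$ and $0<\varepsilon<1-\alpha$. Unless NP has quasi-polynomial Las Vegas algorithms, no polynomial-time algorithm finds a feasible cluster of value $\Omega(f(S)/\log^{1-\alpha-\varepsilon}k)$ for every $S$ that satisfies the hypothesis of Lemma 3.2(c) with $C=4$. This holds even when $H$ is a tree and $f$ is a coverage function.*

*Proof.* Take a Group Steiner instance as above, and guess a value $W$ between its optimum and twice its optimum. Delete the vertices farther than $W$ from the root. Replace each edge of cost $c$ by a path of $\max\{1,\lceil cn_0/W\rceil\}$ edges. An optimal tree becomes a cluster $S$ with at most $2n_0$ vertices, and every vertex is within $2n_0$ hops of the root.

Set $k=2n_0\lceil\log^\alpha(2n_0)\rceil$, adding dummy leaves at the root if $k>n$. By Lemma 3.1, $S$ satisfies the hypothesis. Run the supposed algorithm repeatedly, with $f$ counting the groups met among those still uncovered. All groups are met after $O(\log^{1-\alpha-\varepsilon}k\,\log g)$ rounds. Each output, joined to the root and stripped of partly used edges, has original cost $O(W\log^\alpha n_0)$. The union is an $O(\log^{2-\varepsilon}g)$-approximation. □

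### 3.3 Approximate submodularity of criticality

Consider the following model, with vaccination rates $0\le\gamma'\le\gamma<1$. Each person draws an independent uniform $U\in[0,1]$. Under a region $R$, residents of $R$ are susceptible if $U>\gamma'$, and everyone else is susceptible if $U>\gamma$. A random set of transmitting contacts is drawn independently of these values.

A source person $p$ is always infected. Another person is infected *within $T$ generations* if a path of at most $T$ transmitting contacts leads to them from $p$, with everyone after $p$ susceptible. Let $f_p(R)$ be the expected number of such infections, minus its value for $R=\emptyset$. This is the fixed-source objective ECrit of [3], limited to $T$ generations. The single-source version of $\mathrm{MaxCrit}(R)$ is the maximum of $f_p(R)$ over residents $p$ of $R$.

Submodularity is asserted in [3, Lemma 3.1], but it can fail in this model. Take a contact path $p,a,b$ with certain transmission, $T\ge2$ and $\gamma'=0<\gamma$, where $a$ and $b$ live in different block groups. The block group of $b$ gains $(1-\gamma)\gamma$ by itself, but gains $\gamma$ once that of $a$ is present. A weaker property always holds.

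**Lemma 3.3.** *Let $T\ge1$ and $\theta=(1-\gamma)/(1-\gamma')$. Each $f_p$ is monotone and $\theta^{T-1}$-submodular.*

*Proof.* Monotonicity holds for every outcome of the random choices. Fix $A\subseteq A'$, a block group $v\notin A'$, and a person $b$. Let $E_X$ be the event that $b$ is infected under $X\cup\{v\}$ but not under $X$.

Condition on the transmitting contacts and on the susceptible sets under $A'$ and $A'\cup\{v\}$. These determine $E_{A'}$. If it occurs, fix a path that infects $b$ under $A'\cup\{v\}$. Someone after $p$ on this path lives in $v$, so at most $T-1$ of those after $p$ live in $A'\setminus A$. For each of these, the conditioning reveals only that $U>\gamma'$. With probability at least $\theta^{T-1}$ they all have $U>\gamma$, and the path then infects $b$ under $A\cup\{v\}$. By monotonicity, $b$ is not infected under $A$. Thus $\Pr[E_A]\ge\theta^{T-1}\Pr[E_{A'}]$, and we sum over $b$. □

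### 3.4 Certificates of low value

Fix a *credit* $u>0$. A *word* is a sequence of vertices, with repetitions allowed, and $f$ of a word means $f$ of its set of letters. A word $v_1\cdots v_t$ is *paid* if $f(v_1\cdots v_i)\ge iu$ for every $i\le t$. This accounting in equal credits is adapted from [2]. A paid word $x$ *blocks* $v$ if $xv$ is not paid.

The *size* of a family of words is its number of distinct nonempty prefixes. For a paid word $x$ and a set $Y$, let $\beta_x(Y)$ be the least size of a family $\{y_vv:v\in Y\}$ such that each $xy_v$ is paid and blocks $v$. Such a family exists, since we can repeat $v$ until it is blocked. We write $\beta(Y)$ when $x$ is empty.

**Lemma 3.4.** *(a) Let $Y\subseteq Y_1\cup\dots\cup Y_p$. If $\{g_1,\dots,g_p\}$ has size $M$ and every $xg_i$ is paid, then $\beta_x(Y)\le M+\sum_i\beta_{xg_i}(Y_i)$.*

*(b) If $f$ is $\delta$-submodular, then $f(Y)\le u\beta(Y)/\delta$.*

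*Proof.* (a) Put $g_i$ in front of each word of an optimal family for $\beta_{xg_i}(Y_i)$, and keep one word for each $v\in Y$. Each resulting prefix is a prefix of some $g_i$, or is $g_i$ followed by a nonempty prefix from the $i$th family.

(b) List an optimal family as $g_1,\dots,g_p$, and let $X_i$ be the set of letters of the first $i$ words. These words are distinct and unpaid, and all their proper prefixes are paid. So none is a prefix of another, and $f(g_i)<u|g_i|$.

Let $h_i$ be the longest prefix that $g_i$ shares with an earlier word, with $h_1$ empty. It is paid, and its letters lie in $X_{i-1}$. By (1),
$$f(X_i)-f(X_{i-1})\le\delta^{-1}\bigl(f(g_i)-f(h_i)\bigr)\le\delta^{-1}u\,(|g_i|-|h_i|).$$
The differences $|g_i|-|h_i|$ sum to the size of the family, and $Y\subseteq X_p$. □

It remains to find either a paid word of $\Omega(k)$ letters inside a feasible cluster, or a proof that $\beta(S)=O(k\kappa(S))$.

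## 4 PROPOSED METHODS

### 4.1 Algorithm MultiscaleCrit

The algorithm builds a paid word from nested *packets*. A packet at distance scale $\sigma$ must earn $w\sigma$ credits, so travel at that scale costs $O(1/w)$ per credit. A failed attempt to build a packet adds to the certificate, but we need to count only one attempt per stretch of length $\sigma$ along $S$. Because the next smaller packets absorb all finer detours, this length is measured at their scale. There are three ingredients.

**(1) Searching for routes.** The subroutine Search takes the following inputs:

- a nonempty set $C\subseteq\mathcal R$ of *sites* and a start vertex $y_0$;
- integers $e\ge0$ and $L\ge1$, and a power of two $N\ge2$;
- a paid word $x$;
- a deterministic procedure $P$ that, given a site $y$ and a paid word $x'$, either fails or returns a word $z$ of a fixed length $q$ with $x'z$ paid.

A *route* is a sequence of sites $y_1,\dots,y_a$ whose *cost* $\sum_i\max\{0,d(y_{i-1},y_i)-e\}$ is at most $L$. It is *productive* if the calls $z_i=P(y_i,xz_1\cdots z_{i-1})$ all succeed, and its *yield* is then $z_1\cdots z_a$. A list of sites $y^1,\dots,y^p$ is *short* if $y^{i_1},\dots,y^{i_a}$ is a route whenever $i_1\le\dots\le i_a$. We prove the next lemma in Section 4.1.1.

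**Lemma 4.1.** *Search is deterministic and uses $(|C|LN)^{O(1)}$ steps and calls to $P$. It returns a productive route of $N$ sites, or fails. If it fails, then for every short list $y^1,\dots,y^p$ there is a family $\{g_1,\dots,g_p\}$ of size $O(qN\log N)$ such that each $xg_i$ is paid and $P(y^i,xg_i)$ fails.*

**(2) Scales and packet sizes.** Let $\sigma\ge16$ be a power of two, and let $J\ge1$ be the largest index with $r_J\le\sigma$. Put $\sigma_j=r_j$ for $j<J$, and $\sigma_J=\sigma$. A vector $(w_0,\dots,w_{J-1})$ is *admissible* if each $w_j$ is a power of two in $[1,2^j]$ and $\sum_j1/w_j\le3$. A level-$j$ packet has $q_j$ letters, where
$$q_0=1,\qquad q_{j+1}=w_j\sigma_{j+1}.$$
Since $r_{j+1}\le\sigma_{j+1}<r_{j+2}$, we have $\sigma_{j+1}\ge16\sigma_j$ and $\log q_{j+1}=O(2^j)$. The ratio $q_{j+1}/q_j$ is a power of two. It is at least 16 for $j=0$, and at least $r_j/2^{j-1}\ge2$ otherwise.

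**(3) Centers and classes.** For each $j$, go through the vertices in nonincreasing order of $|B(v,\sigma_j)|$. Add $v$ to the set $Z_j$ of *centers* if its ball is disjoint from the balls of the earlier centers. Every vertex $v$ then has a center $\pi_j(v)$ with
$$d(v,\pi_j(v))\le2\sigma_j,\qquad|B(\pi_j(v),\sigma_j)|\ge|B(v,\sigma_j)|.\tag{3}$$
In particular $Z_0=\mathcal R$. Call $y\in Z_j$ a *child* of $c\in Z_{j+1}$ if
$$d(c,y)\le3\sigma_{j+1}\quad\text{and}\quad|B(y,4\sigma_j)|\le|B(c,\sigma_{j+1})|.$$
A center may have several parents. Its *mass* is $\omega_j(y)=|B(y,\sigma_j)|\cdot|B(y,4\sigma_j)|\le n^2$. The balls $B(y,\sigma_j)$ of the children of $c$ are disjoint and lie in $B(c,4\sigma_{j+1})$. Hence
$$\sum_{y\text{ child of }c}\omega_j(y)\le\omega_{j+1}(c).\tag{4}$$

Rank the children of $c$ by nonincreasing mass. Put the child of rank $i$ in *class* $a$, where $a\ge0$ is the least integer with $i\le n^{2^a/w_j}$. There are at most $\log(2w_j)$ classes. Searching each class separately will keep the recursion polynomial.

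**Algorithm 1** $\mathrm{Pack}_j(c,x)$, for $c\in Z_j$ and a paid word $x$.

1. If $j=0$, return the letter $c$ when $xc$ is paid, and fail otherwise.
2. For each nonempty class $C$ of children of $c$, run Search on $C$ and $x$ with $y_0=c$, $e=6\sigma_{j-1}$, $L=4\sigma_j$, $N=q_j/q_{j-1}$ and $P=\mathrm{Pack}_{j-1}$.
3. Return the yield of the first successful search. Fail if there is none.

**Algorithm 2** MultiscaleCrit$(H,f,k,o)$.

1. Let $\mu$ be the largest $f(\{v\})$ with $d(o,v)\le k-1$. Record a shortest path from $o$ to such a vertex. If $\mu=0$, return it.
2. For each $u=2^i\mu/k$ with $0\le i\le\lfloor\log k\rfloor+1$, run the following trials.
   - *Flat trial.* Run Search on $\mathcal R$ and the empty word with $y_0=o$, $e=0$, $L=k-1$, $N=2^{\lceil\log k\rceil}$ and $P=\mathrm{Pack}_0$. On success, record the walk from $o$ that follows the route by shortest paths.
   - *Nested trials*, one for each power of two $\sigma\in[16,k/32]$ and each admissible $w$. Put $t=\lfloor k/64\rfloor$ and start with $x$ empty. While $|x|<t$ and $\mathrm{Pack}_J(c,x)$ succeeds for some $c\in Z_J\cap B(o,3\sigma)$, append its output to $x$. The trial succeeds if $|x|\ge t$. In that case, connect the first $t$ letters to $o$ as in the proof below, and record the cluster.
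3. Return the best recorded cluster.

**Theorem 2.** *Let $H$ be any connected graph, and let $f$ be monotone and $\delta$-submodular with $f(\emptyset)=0$. MultiscaleCrit is deterministic and uses $n^{O(1)}$ operations and oracle calls. It returns a feasible cluster $\hat S\ni o$ such that, for every feasible cluster $S\ni o$,*
$$f(\hat S)\ \ge\ \Omega\!\left(\frac{\delta}{\kappa(S)}\right)f(S).$$
*The hidden constants are absolute.*

*Proof.* We establish three statements.

1. A successful trial records a feasible cluster that contains $o$ and the letters of a paid word of length at least $k/128$.
2. For each $S$ there is a trial, chosen independently of $u$, whose failure implies $\beta(S)=O(k\kappa(S))$.
3. The running time is polynomial.

These imply the theorem. If $\mu=0$, then $f(S)=0$ by (1). Otherwise consider the trial from statement 2. It fails for the largest $u$, since $u>\mu$ and a paid word starts with a vertex of value at least $u$. Take the smallest $u$ for which it fails. Either $u=\mu/k$, or the trial succeeded for $u/2$. In both cases $f(\hat S)\ge uk/256$. Lemma 3.4(b) gives $f(S)=O(uk\kappa(S)/\delta)$, as required.

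**Statement 1.** This is immediate for the flat trial. In a nested trial, the first $t$ letters form a paid word, and they meet $\lceil t/q_j\rceil$ packets of level $j$. Call these packets *used*.

Join $o$ to the center of each used level-$J$ packet, with at most $3\sigma_J$ edges each. For each used packet of level $j\ge1$, follow its route from its center through the centers of its used subpackets. If there are $a$ of these, this takes at most $4\sigma_j+6\sigma_{j-1}a$ edges. The center of a level-0 packet is its letter, so the union is connected and contains the first $t$ letters. As $\sigma_0=0$, its number of edges is at most
$$\sum_{j=1}^J10\sigma_j\lceil t/q_j\rceil\le10t\sum_{j<J}\frac1{w_j}+10\sum_{j=1}^J\sigma_j\le30t+11\sigma<k.$$
Nested trials occur only when $k\ge512$, so $t\ge k/128$.

**Statement 2.** Let $\sigma$ be the least power of two that is at least $\max\{16,D+1\}$. Then $\sigma\le16(D+1)$.

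*Case 1: $\sigma>k/32$.* Here $D+1>k/512$. The last index $j$ in (2) has $r_{j+1}>D$, so $2^{j+2}\ge\log(D+1)$. By Lemma 3.1,
$$\kappa(S)\ge1+2^j(D+1)/k=\Omega(\log k).$$
Take an Euler tour, starting at $o$, of a spanning tree of $S$. Its first half and its reversed second half are walks from $o$ with at most $k-1$ edges. Both are short lists for the flat trial, and together they cover $S$. If $\mathrm{Pack}_0(v,g)$ fails, then $\beta_g(\{v\})=1$. So when the flat trial fails, Lemmas 4.1 and 3.4(a) give $\beta(S)=O(k\log k)=O(k\kappa(S))$.

*Case 2: $\sigma\le k/32$.* We have $r_{J-1}\le D$. This is clear for $J=1$. For $J\ge2$, it follows from $r_{J-1}\le\sigma/16$ and $256\le\sigma<2(D+1)$. Let $w^*$ attain the minimum in (2), and put
$$w_j=\min\{2^j,\,2^{\lceil\log w_j^*\rceil}\}\qquad(j<J).$$
This vector is admissible, and $w_j\le2w_j^*$. We use the nested trial for $\sigma$ and $w$.

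*Pieces.* We partition $S$ into *pieces* at each level, and give each piece an *anchor* in $S$. The center of a level-$j$ piece is $\pi_j$ of its anchor. At level 0, each vertex is a piece and its own anchor.

To pass from level $j$ to level $j+1$, take a minimum cover of $S$ by balls of radius $\sigma_j=r_j$. Call the centers of these balls *cover points*, and order them as in Lemma 3.1. Split this order into *runs* by cutting whenever the cumulative distance passes a multiple of $\sigma_{j+1}/2$. Each run has length at most $\sigma_{j+1}/2$. Since $\sigma_{j+1}\le16(D+1)\le16\ell_S(r_j)$, the number of runs is at most
$$1+4\ell_S(r_j)/\sigma_{j+1}\le20\,\ell_S(r_j)/\sigma_{j+1}.\tag{5}$$
Assign each level-$j$ piece to a cover point within distance $\sigma_j$ of its anchor. The pieces assigned to one run, if any, are the *parts* of a level-$(j+1)$ piece. It takes the anchor of any one of its parts.

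Consider such a piece, with anchor $p$ and center $c$. We need two facts.

First, *the center $y$ of each part is a child of $c$.* Indeed $d(p,y)\le\sigma_{j+1}/2+4\sigma_j$ and $\sigma_{j+1}\ge16\sigma_j$, so $B(y,4\sigma_j)\subseteq B(p,\sigma_{j+1})$. Both conditions on a child now follow from (3).

Second, *the centers of the parts in any one class, listed in the order of their cover points, form a short list* for the search of that class. The first step from $c$ costs at most $3\sigma_{j+1}$. Each center is within $3\sigma_j$ of its cover point, and $e=6\sigma_j$. So every later step costs at most the distance between the two cover points. These distances sum to at most $\sigma_{j+1}/2$, and the total is below $L=4\sigma_{j+1}$.

*Charging failures.* Give each level-0 piece charge 1. Give each level-$(j+1)$ piece charge $K2^jq_{j+1}\log(2w_j)$, for a sufficiently large absolute constant $K$. We claim that if a level-$j$ piece $Q$ has center $c$ and $\mathrm{Pack}_j(c,x)$ fails, then $\beta_x(Q)$ is at most the total charge of $Q$ and its descendants.

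At level 0, failure means that $x$ blocks the vertex, so the claim holds. At level $j+1$, the search has failed for every class. Apply Lemma 4.1 to the short list of each class. Every part $Q'$ receives a word $g$ such that $xg$ is paid and $\mathrm{Pack}_j$ fails on $xg$ at the center of $Q'$. The words for one class have size $O(q_{j+1}\log q_{j+1})=O(2^jq_{j+1})$, and there are at most $\log(2w_j)$ classes. The induction hypothesis bounds each $\beta_{xg}(Q')$, and Lemma 3.4(a) proves the claim.

Now suppose that the trial fails with final word $x$, so $|x|<t$. Every level-$J$ piece has its center within $D+2\sigma\le3\sigma$ of $o$. Hence $\mathrm{Pack}_J$ fails on $x$ at all these centers. By the claim, Lemma 3.4(a) and (5),
$$\begin{aligned}\beta(S)&\le t+|S|+\sum_{j<J}\frac{20\,\ell_S(r_j)}{\sigma_{j+1}}\cdot K2^jw_j\sigma_{j+1}\log(2w_j)\\&\le2k+20Kk\sum_{j<J}\phi_jw_j\log(2w_j)=O(k\kappa(S)).\end{aligned}$$

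**Statement 3.** All words have polynomial length, so we count an oracle call or an operation on words as one step. Consider a class of $m$ children of $c\in Z_{j+1}$, and a member $y$ of rank $i$. In class 0 we have $m\le n^{1/w_j}$, and in any other class $m\le i^2$. Also $i\,\omega_j(y)\le\omega_{j+1}(c)$ by (4). Therefore
$$m\,\omega_j(y)^2\le n^{1/w_j}\,\omega_{j+1}(c)^2.\tag{6}$$

Put $G_j=4\sigma_{j+1}q_{j+1}$, so that $\log G_j=O(2^j)$. By Lemma 4.1, searching this class takes at most $(mG_j)^A$ steps and recursive calls, for an absolute constant $A$. By (6) and induction, $\mathrm{Pack}_j(c,\cdot)$ takes at most $\omega_j(c)^{2A}F_j$ steps, where
$$F_0=O(1),\qquad F_{j+1}=F_j\log(2w_j)\,\bigl(n^{1/w_j}G_j\bigr)^A.$$
Since $\sum_j1/w_j\le3$ and $\sum_{j<J}2^j\le\log k$, we get $F_J=n^{O(1)}$. Masses are at most $n^2$, so each call takes polynomial time.

A nested trial makes at most $kn$ calls to $\mathrm{Pack}_J$, and the flat trial is a single search. There are $O(\log k)$ choices for each of $u$ and $\sigma$, and at most $J!\le k$ choices for $w$. □

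**Corollary 4.2.** *Assume an oracle for the objective. If MaxCrit is monotone and submodular, as in the analysis of [3], then in polynomial time we obtain ratio $\Omega(1/\kappa(S))$ against every feasible $S$, on any map. In the single-source, $T$-generation model of Section 3.3, given oracles for the functions $f_p$, we obtain ratio $\Omega(\theta^{T-1}/\kappa(S))$ for both MaxCrit and ECrit, with no submodularity assumption.*

*Proof.* For the first claim, apply Theorem 2 with every root. For ECrit do the same, using Lemma 3.3. For single-source MaxCrit, run the algorithm on each $f_p$, rooted at the block group of $p$, and keep the best pair of source and cluster. □

#### 4.1.1 Subroutine Search

We use the following result of Belgi and Nutov. It is the only outside result needed for Theorem 2. We count one step for each evaluation of the rule, and account separately for its cost.

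**History search** [2, Lemma 6]. *Consider a prefix-closed set of legal strings over an alphabet of size $m$, containing the empty string. It is given by a rule that lists the legal next symbols of each legal string. Let $N\ge2$ be a power of two. In $(mN)^{O(1)}$ deterministic steps, one can build a layered graph with these properties.*

- *Each state in layer $i$, for $0\le i\le N$, stores a legal string of length $i$. The initial state stores the empty string.*
- *A state storing $h$ in a layer below $N$ has one transition for each legal next symbol $z$. It leads to a state in the next layer whose string $h'$ ends in $z$.*
- *Along every path from the initial state, $\sum(1+\Delta(hz,h'))=O(N\log N)$, independently of $m$. Here $\Delta(hz,h')$ is $|h'|$ minus the length of the longest common prefix of $hz$ and $h'$.*

*Proof of Lemma 4.1.* Use the alphabet $C\times\{0,\dots,L\}$. Encode a route by writing each site together with the cost so far. The legal strings are the encodings of productive routes. Evaluating the rule takes at most $N+|C|$ calls to $P$. Search builds the layered graph and returns a route stored in layer $N$. It fails if that layer is empty.

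Suppose that it fails, and fix a short list. Write $g(h)$ for the yield of a legal string $h$. Start at the initial state with $i=1$, and repeat the following while $i\le p$, where $h$ is the string of the current state.

- If $P(y^i,xg(h))$ fails, set $g_i=g(h)$ and increase $i$.
- Otherwise take the transition that appends the site $y^i$.

Transitions preserve the appended symbol. So the last symbol of $h$ always holds the last site we chose and the cost of the sequence of sites we chose. Since the list is short, the next cost is at most $L$, and the required transition exists. Layer $N$ is empty, so the process ends with every $g_i$ defined.

As $P$ is deterministic, strings with a common prefix of $a$ symbols have yields with a common prefix of $aq$ letters. A transition therefore adds at most $q(1+\Delta(hz,h'))$ new prefixes to the yields seen so far. The total is $O(qN\log N)$. □

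### 4.2 Algorithm GridScan

The polynomial in Theorem 2 has a large degree. On a grid, we can drop the history search and look at each vertex once per value of $u$.

Let $H$ be a rectangular grid with coordinates starting at 0. A *level-$i$ square* is a nonempty intersection of $H$ with an aligned square of side $2^i$. Put
$$\lambda_i=\min\{(i+1)^2,\lceil\log k\rceil\},\qquad q_i=2^i\lambda_i,\qquad t=\lfloor(k-1)/10\rfloor,$$
and let $h$ be the least level with $q_h\ge t$.

**Algorithm 3** GridScan$(H,f,k)$.

1. Record a best single vertex, of value $\mu$. If $\mu=0$ or $k\le10$, return it.
2. For each $u=2^i\mu/k$ with $0\le i\le\lfloor\log k\rfloor+1$, start with $x$ empty and scan the level-$h$ squares in turn.
   - To scan a vertex $v$, append $\lfloor f(xv)/u\rfloor-|x|$ copies of $v$ to $x$. If now $|x|\ge t$, record a cluster through the first $t$ letters, built as in the proof below, and end this trial successfully.
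   - To scan a square of level $j\ge1$, scan its subsquares in turn. If $x$ has grown by fewer than $q_j$ letters in total, delete those letters.
3. Return the best recorded cluster.

**Theorem 3.** *Let $H$ be a rectangular grid, and let $f$ be monotone and $\delta$-submodular with $f(\emptyset)=0$. For the unrooted problem, GridScan uses $O(n\log k)$ oracle calls and arithmetic operations. It returns a feasible cluster of value $\Omega(\delta f(S)/\kappa'(S))$ for every feasible $S$, where*
$$\kappa'(S)=1+\sum_{i\ge0:\,2^i\le D}\lambda_i\,\ell_S(2^i)/k.$$
*Always $\kappa'(S)=O(\log^2k)$. If $\ell_S(s)=O(k/s^\varepsilon)$ for $1\le s\le D$ and a fixed $\varepsilon>0$, then $\kappa'(S)=O(1)$.*

*Proof.* If $\mu=0$ or $k\le10$, use $f(S)\le k\mu/\delta$. Otherwise $t\ge k/20$. We show that a successful trial gives a feasible cluster of value at least $tu$, and that a failed trial implies $\beta(S)=O(k\kappa'(S))$. The ratio then follows by considering the smallest failing $u$, as in Theorem 2. Note that $x$ is always paid, that $2\le q_{i+1}/q_i\le8$, and that $q_h\le8t$ and $2^h\le2t$.

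Suppose that a trial succeeds. Each completed level-$h$ square deletes all its letters, so the first $t$ letters lie in one such square. Among the level-$i$ squares they meet, all but the last have been completed and contribute at least $q_i$ of these letters. So they meet at most $t/q_i+1$ squares of level $i$. For $i<h$, join the lower left corner of each such square to that of its parent. This connects the letters, using at most
$$\sum_{i<h}2^{i+1}\Bigl(\frac t{q_i}+1\Bigr)\le2t\sum_{i<h}\frac1{\lambda_i}+2^{h+1}\le10t\le k-1$$
edges. Here we used $\sum_{i<h}1/\lambda_i\le\pi^2/6+1<3$.

Suppose that a trial fails. For $v\in S$, let $x_v$ be the word just after $v$ is scanned, which blocks $v$. The word changes as a stack, so each appended letter determines the prefix that ends at it. Every letter of $x_v$ is later deleted by a square whose scan spans the whole lifetime of that letter. This square contains $v$. A level-$i$ square deletes fewer than $q_i$ letters. If $S$ meets $n_i$ squares of level $i$, it follows that
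$$\beta(S)\le|S|+\sum_{i\le h}n_iq_i.$$
When $2^i>D$ we have $n_i\le4$, and these terms sum to $O(q_h)=O(k)$. When $2^i\le D$, each ball of radius $2^i$ meets at most nine level-$i$ squares, so $n_iq_i=O(\lambda_i\ell_S(2^i))$. Thus $\beta(S)=O(k\kappa'(S))$.

The bounds on $\kappa'$ follow from Lemma 3.1 and the convergence of $\sum_i(i+1)^22^{-\varepsilon i}$. If repeated letters are stored with a count, each of the $O(\log k)$ trials takes $O(n)$ oracle calls and operations. □

## 5 RELATED WORK

Kuo et al. [14] gave an $\Omega(1/\sqrt k)$-approximation for connected submodular maximization, which Cadena et al. [3] improved using geometry. Calinescu and Zelikovsky [4] obtained polylogarithmic ratios for the related covering problem. In quasi-polynomial time, recursive greedy achieves $\Omega(\log\log k/\log k)$ [7, 10]. Cervenjak et al. [5] give ratios that depend on the radius of the optimal solution. A cluster of constant thinness may have radius polynomial in $k$.

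The closest work is by Belgi and Nutov [2]. They give a polynomial-time logarithmic approximation for submodular orienteering, improving on Rohwedder [15] and building on the history exchanges of Hajiaghayi and Yun [11]. It applies to clusters because two walks of $k-1$ edges cover any feasible cluster. We take the history search and the equal credits from [2], and our flat trial is essentially their algorithm. Our additions are the nesting of searches with scale-dependent packet sizes, the analysis by covering numbers, and the certificates that allow $\delta<1$.

Telescoping ratios of ball volumes are familiar from metric embeddings [9]. Hajiaghayi and Yun [11] and Chen and Zhu [8] use them to keep a recursion polynomial, and our masses and classes are a variant of that idea. GridScan is related to greedy algorithms for Group Steiner Tree on trees [6] and to threshold methods for submodular maximization [1].

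## 6 CONCLUSIONS

For monotone submodular objectives, connectivity costs only a constant factor against clusters whose length at scale $s$ is $O(k/\log^\alpha s)$ for a fixed $\alpha>1$. For $\alpha<1$, our loss has the best possible exponent, under the assumption of Theorem 1. We do not improve the $\Omega(1/\log k)$ bound for clusters that resemble curves at all scales. Two questions remain open: the right ratio at $\alpha=1$, and which contact networks keep $\delta$ bounded away from zero over many generations.
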